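# Curvature versus Conditioning: Tight Oracle Bounds for Equality-Constrained Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The first-order complexity of smooth equality-constrained optimization grows linearly in $L_c/\sigma$, the Lipschitz constant of the constraint Jacobian divided by its smallest singular value. This ratio bounds the curvature of the feasible set but may be far larger. We determine how much deterministic methods can save in that case.

Normalize the objective's bounds and the reach of the feasible set to one. Let the Jacobian be $\Lambda$-Lipschitz, with singular values at least one on the feasible set. From a feasible start, we seek a point that is $\epsilon$-stationary and $\epsilon/\Lambda$-feasible. We find the dimension-free complexity up to absolute constants for all $\Lambda\ge1$ and all small $\epsilon$. For $\Lambda=\epsilon^{-\alpha}$ with $\alpha$ fixed, it is $\Theta(\epsilon^{-2})$ if $\alpha<2$ and $\Theta(\epsilon^{-2}\log\log\frac1\epsilon)$ if $\alpha=2$. If $\alpha>2$, it is $\Theta(\epsilon^{-2}\log\frac1\epsilon)$ for one constraint and $\Theta(\sqrt\Lambda/\epsilon)$ for two or more. These four rates persist when the Jacobian is regular everywhere, provided that, for the last one, the number of constraints may grow.

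## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad c(x)=0,\tag{1}$$

where $c:\mathbb R^n\to\mathbb R^m$, and $f$ and $c$ are available only through their values and first derivatives.

Shi and Wang [10] showed that, even from a feasible start, reaching stationarity $\epsilon_s$ takes

$$\Omega\big((L_f+GL_c/\sigma)\,\Delta_f\,\epsilon_s^{-2}\big)$$

oracle calls. Here $G$ bounds $\nabla f$, $L_f$ and $L_c$ are Lipschitz constants of $\nabla f$ and $\nabla c$, $\sigma$ bounds the singular values of $\nabla c$ from below, and $\Delta_f$ is the objective gap. When $G$ is a Euclidean bound, their two-stage method attains this rate, plus an additive $\log\log$ term for feasibility.

In their hard instance, $L_c/\sigma$ plays two roles. It is the order of the curvature of the feasible set, and it is the reciprocal of the radius within which Newton's method restores feasibility. These quantities can be far apart, because a nearly flat set can be described by highly nonlinear equations. We ask which of them a method has to pay for.

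Let $\kappa\le L_c/\sigma$ bound the curvature, and suppose $L_f\le G\kappa$. The dimensionless parameters are

$$\Lambda=\frac{L_c}{\sigma\kappa},\qquad \epsilon=\frac{\epsilon_s}{G},\qquad \Delta=\frac{\kappa\Delta_f}{G}.$$

In these units the upper bound of [10] is $O(\Lambda\Delta\epsilon^{-2})$. A tangential step of length $\epsilon$ leaves the feasible set by about $\epsilon^2$, while the Newton radius is $1/\Lambda$. We therefore put

$$h=\Lambda\epsilon^2,\qquad \ell=\log\Big(2+\frac{\log(1/\epsilon)}{\log(2+1/h)}\Big).$$

Assume a feasible start, regularity of the Jacobian on the feasible set, $\Delta\le1$, and $\epsilon/\sqrt\Delta$ small. We prove that the deterministic complexity of reaching stationarity $\epsilon$ and feasibility $\epsilon/\Lambda$ is

$$\begin{aligned}m=1:&\quad\Theta\big(\Delta\epsilon^{-2}\,(\ell+\log(1+h))\big),\\ m\ge2:&\quad\Theta\big(\Delta\epsilon^{-2}\,(\ell+\sqrt h)\big).\end{aligned}\tag{2}$$

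For $\Delta=1$ and $\Lambda=\epsilon^{-\alpha}$ with $\alpha$ fixed, the orders are as follows.

| | Upper bound of [10] | One constraint | Two or more |
|---|---|---|---|
| $0\le\alpha<2$ | $\epsilon^{-2-\alpha}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $\alpha=2$ | $\epsilon^{-4}$ | $\epsilon^{-2}\log\log\frac1\epsilon$ | $\epsilon^{-2}\log\log\frac1\epsilon$ |
| $\alpha>2$ | $\epsilon^{-2-\alpha}$ | $\epsilon^{-2}\log\frac1\epsilon$ | $\epsilon^{-1-\alpha/2}$ |

### 1.1 Related work

**Lower bounds with nonlinear constraints.** The closest work is [10], which builds on the zero-chain of Carmon et al. [6]. Yudin and Gasnikov [12] extended the global-phase feasibility bound of [10], for methods of Gauss–Newton type, to Jacobians that are regular everywhere. Neither paper has a separate curvature parameter. We know of no earlier lower bound that grows with $L_c/\sigma$ at fixed curvature and from a feasible start.

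**Methods that follow the feasible set.** Riemannian gradient descent needs $O(\epsilon^{-2})$ iterations when a retraction is supplied [4]. In our model the retraction must be paid for in oracle calls. Our method uses classical components: Rosen's gradient projection [9], correction along a fixed normal space [1], and secant continuation [2].

**Lower bounds for equations.** Bisection is optimal for scalar equations [11], and [10, Lemma 2] shows that the local Newton rate is optimal. Our scalar adversary joins these two ideas. Hiding a root at the end of a thin tube is due to Hirsch, Papadimitriou and Vavasis [8], and monotone lattice paths are used for stationary points in [5]. Our two-constraint instance adapts these devices.

### 1.2 Contributions

(i) **A product lower bound.** With one everywhere regular constraint, each of $\Omega(\Delta\epsilon^{-2})$ hidden directions can be guarded by its own root-finding problem. At $h=1$, the $\epsilon^{-2}$ and $\log\log$ costs, which are added in [10], are multiplied.

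(ii) **A square-root lower bound.** Two constraints in three variables, regular on the feasible set, force $\Omega(\sqrt\Lambda\,\Delta/\epsilon)$ calls when $h\ge1$. We also obtain this bound for everywhere regular constraints, when $m\ge\sqrt\Lambda/\epsilon$ and $h\ge\log^4(1/\epsilon)$.

(iii) **Tightness.** A continuation method attains (2) for every $m$.

## 2 Preliminaries

Norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences. We use the normalized variable $\kappa x$, objective $\kappa f/G$ and constraint $\kappa c/\sigma$.

### 2.1 Problem class

Write $\mathcal X=c^{-1}(0)$, and let $P_x$ be the orthogonal projector onto $\ker\nabla c(x)$.

**Definition 1.** For $\Lambda\ge1$ and $\Delta>0$, the class $\mathcal P_m$ consists of the instances $(f,c,x_0)$ with $m$ constraints, in any dimension $n\ge m$, that satisfy the following.

1. **Objective:** $f$ and $\nabla f$ are 1-Lipschitz.
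2. **Constraints:** $\nabla c$ is $\Lambda$-Lipschitz, and $\sigma_{\min}(\nabla c)\ge1$ on $\mathcal X$.
3. **Start:** $x_0\in\mathcal X$ and $f(x_0)-\inf_{\mathcal X}f\le\Delta$.
4. **Curvature:** for all $x,y\in\mathcal X$,
$$\|(I-P_x)(y-x)\|\le\tfrac12\|y-x\|^2,\qquad\|P_x-P_y\|\le\|x-y\|.\tag{3}$$

An instance is *globally regular* if $\sigma_{\min}(\nabla c)\ge1$ everywhere.

The first inequality in (3) says that $\mathcal X$ has reach at least one [7], and it implies the second [3]. We assume both, so our proofs do not rely on these facts. The graph of a map with $C$-Lipschitz derivative satisfies (3) up to a constant factor.

### 2.2 Oracle and complexity measure

As in [10], a call at $x$ returns $(f,\nabla f,c,\nabla c)(x)$. A deterministic method chooses each query from the parameters and the earlier answers. Its goal is to query a point with

$$\mathcal R(x):=\min_\lambda\|\nabla f(x)+\nabla c(x)^\top\lambda\|=\|P_x\nabla f(x)\|\le\epsilon,\qquad\|c(x)\|\le\epsilon/\Lambda.\tag{4}$$

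Let $\mathcal T_m$ be the minimax number of calls over $\mathcal P_m$. Let $\mathcal T_m^{\rm gl}\le\mathcal T_m$ be the same quantity for globally regular instances. Both are nondecreasing in $m$, since one may append a variable constrained to be zero.

The feasibility tolerance in (4) is the scale at which the Jacobian identifies the tangent space to accuracy $\epsilon$. Indeed, if $z\in\mathcal X$ and $\|x-z\|<1/\Lambda$, then

$$\|P_x-P_z\|\le\Lambda\|x-z\|.\tag{5}$$

To see this, note that the two kernels have equal dimension, and that a unit vector $v\in\ker\nabla c(x)$ satisfies $\|(I-P_z)v\|\le\|\nabla c(z)v\|\le\Lambda\|x-z\|$.

### 2.3 Rescaling and cutoff functions

Throughout Sections 3 and 4 we assume

$$\Delta\le1,\qquad 0<\epsilon\le\epsilon_0\sqrt\Delta,\tag{6}$$

and we put $r=C_1\epsilon$. The absolute constant $C_1\ge4$ is chosen large, and then $\epsilon_0$ is chosen small.

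To prove a lower bound $N$, it suffices to construct for each method an instance with the following properties, where $C_0\ge1$ is absolute and independent of $C_1$.

- Definition 1 holds with every bound relaxed by the factor $C_0$.
- Each of the first $N$ queries with $\|c\|\le\epsilon/\Lambda$ has $\mathcal R\ge r/C_0$.

Indeed, the functions $C_0^{-1}f(\cdot/C_0^2)$ and $C_0^3c(\cdot/C_0^2)$ then satisfy Definition 1 exactly. This change divides $\mathcal R$ by $C_0^3$ and does not decrease $\|c\|$, so $C_1>C_0^4$ rules out (4). It also turns $\sigma_{\min}\ge1/C_0$ everywhere into global regularity.

Fix a smooth function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and $0<S'\le2$ on $(0,1)$. Put

$$B(t)=1-S(2|t|-1),\qquad \operatorname{sat}(t)=\int_0^t\big(1-S(u-1)\big)\,du.$$

Then $B=1$ on $[-\frac12,\frac12]$, $B=0$ outside $(-1,1)$, and $|B'|\le4$. Also $\operatorname{sat}(t)=t$ for $t\le1$, and $\operatorname{sat}\le2$.

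The *jet* of a function at a point means its value and first derivative there.

## 3 Lower bound for one constraint

The feasible set will be the graph of a zero-chain. We let the constraint disclose the next chain direction only within height $r/\Lambda$ of this graph. Before each direction can be disclosed, the graph rises by a secret amount, so the method has to locate it again.

### 3.1 A scalar adversary

**Lemma 1.** *Let $d_0>0$ and $d_{j+1}=\frac18\min\{d_j,\Lambda d_j^2\}$. One can answer $J$ successive queries for the jet of a smooth function $p:\mathbb R\to\mathbb R$ so that, for some $a\in[0,2d_0]$, the following hold.*

*(i) Every query is at distance at least $d_J$ from $a$.*

*(ii) The function $q(t)=p(t+a)-t$ vanishes on $[-d_J,d_J]$ and satisfies*
$$|q|\le d_0,\qquad|q'|\le\tfrac12\min\{1,\Lambda d_0\},\qquad|q''|\le C\Lambda.$$

*Proof.* Start with $a_0=d_0$ and $p_0(t)=t-a_0$. At query $j+1$, choose $\delta_j=\pm d_{j+1}$ so that $a_{j+1}=a_j+\delta_j$ is at distance at least $d_{j+1}$ from that query. Answer with

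$$p_{j+1}(t)=p_j(t)-\delta_jB_j(t),\qquad B_j(t)=B\big((t-a_j)/d_j\big).$$

By induction, earlier queries are at distance at least $d_j$ from $a_j$. Their answers are therefore unchanged, and their distance from $a_{j+1}$ is at least $d_{j+1}$. Taking $p=p_J$ and $a=a_J$ gives (i).

We have $B_j=1$ on $[a_{j+1}-d_{j+1},a_{j+1}+d_{j+1}]$. Hence these intervals are nested, and the sets where $B_j'\ne0$ are disjoint. Part (ii) follows from $q(t)=\sum_j\delta_j(1-B_j(t+a))$. ∎

### 3.2 The hard instance

Let $T=\lfloor\Delta/r^2\rfloor$. Put $\Psi(t)=S(2t-1)$, $\Phi(t)=S((t+3)/6)$ and $\Xi(t)=\int_0^tS(-u-1)\,du$. We use a one-sided variant of the chain in [6]:

$$F(z)=\sum_{j=1}^T\big[\Psi(z_{j-1})\Phi(z_j)+\Xi(z_j)\big],\qquad z_0=1.$$

It satisfies $F-F(0)\le T$, $0\le\partial_jF\le C$ and $\|\nabla^2F\|\le C$. If $z_T=0$, the first index $j$ with $z_j<1$ has

$$\partial_jF\ge\Phi'(z_j)+\Xi'(z_j)\ge1/C.$$

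Fix an integer $J\ge1$, and set $d_0=r^24^{-J}$ and $d=r/\Lambda$. Suppose for now that the sequence of Lemma 1 satisfies

$$d_J\ge d.\tag{7}$$

The adversary will choose a matrix $U$ with orthonormal columns $U_1,\dots,U_T$. For each $1\le k<T$, it will also choose a triple $(p_k,a_k,q_k)$ as in Lemma 1 and an interval $[e_k,e_k+2^{-J-2}]\subset[\frac14,\frac12]$.

In variables $(u,\tau)$, with $z=U^\top u/r$, define

$$S_k=S\big(2^{J+2}(z_k-e_k)\big),\qquad\chi_k=B\Big(16\sum_{j>k}z_j^2\Big),$$

$$\varphi(u)=r^2\big(F(z)-F(0)\big)+\sum_{k<T}a_kS_k,\qquad D(u)=\frac{r^2\Phi'(0)}{\Lambda}\sum_{k<T}\Psi(z_k)\chi_k\sin(\Lambda z_{k+1}).$$

The instance has $f=-\tau$, $x_0=0$, and constraint $c$ given by

$$\xi=\tau-\varphi(u),\qquad\tilde\xi=\xi+D(u)\big(1-B(\xi/d)\big),\qquad c=\tilde\xi+\sum_{k<T}S_k\chi_k\,q_k(\tilde\xi).\tag{8}$$

**Lemma 2.** *Up to absolute factors, this instance belongs to $\mathcal P_1$ and is globally regular. If $z_T=0$ and $|c|\le\epsilon/\Lambda$, then $\mathcal R\ge r/C$.*

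*Proof.* Each $a_kS_k$ is nondecreasing in $z_k$, and its first two derivatives in $z_k$ are bounded by $Cr^2$. Thus

$$\varphi(0)=0,\qquad\varphi\le3\Delta,\qquad\|\nabla\varphi\|\le Cr\sqrt T\le C,\qquad\|\nabla^2\varphi\|\le C.$$

Moreover, $\|\nabla\varphi\|\ge r/C$ when $z_T=0$.

The $k$th summands of $D$ and of $c$ vanish outside the set $\{z_k>\frac14,\ \sum_{j>k}z_j^2<\frac1{16}\}$. These sets are pairwise disjoint, so at most one summand contributes at any point. In particular,

$$|D|\le Cr^2/\Lambda,\qquad\|\nabla D\|\le Cr,\qquad\|\nabla^2D\|\le C\Lambda.$$

Since $|D|/d\le Cr$ is small, we get $\partial_\tau\tilde\xi\ge\frac12$ and $\|\nabla\tilde\xi\|\le C$. Also

$$\|\nabla^2\tilde\xi\|\le C\Big(\Lambda+\frac rd+\frac{r^2}{\Lambda d^2}\Big)\le C\Lambda.$$

As a function of $u$, the factor $S_k\chi_k$ has gradient bounded by $Cd_0^{-1/2}$ and Hessian bounded by $C/d_0$. Lemma 1 gives $|q_k|\le d_0$ and $|q_k'|\le\min\{\frac12,\sqrt{\Lambda d_0}\}$. The product rule now yields $\|\nabla^2c\|\le C\Lambda$ and $\partial_\tau c\ge\frac14$.

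For $|\xi|\le d/2$, condition (7) gives $c=\xi$. By monotonicity in $\tau$, the feasible set is the graph of $\varphi$, and $|c|\le\epsilon/\Lambda$ implies $|\xi|<d/2$. At such points $\mathcal R=\|\nabla\varphi\|/\sqrt{1+\|\nabla\varphi\|^2}$, which proves the last claim. ∎

### 3.3 The product lower bound

**Theorem 1.** *Under (6), for all $\Lambda\ge1$ and $m\ge1$,*

$$\mathcal T_m^{\rm gl}=\Omega\big(\Delta\epsilon^{-2}(\ell+\log(1+h))\big).$$

*Proof.* It suffices to treat $m=1$. Take $u\in\mathbb R^{T(J+1)}$, and divide the first $J(T-1)$ queries into phases of length $J$.

At the start of phase $k$, choose $U_k$ orthogonal to the earlier columns and to the $u$-components of all earlier queries. Choose $U_T$ in the same way after the last phase. Every query of phase $k$ then has $z_j=0$ for $j>k$.

During phase $k$, run a fresh copy of Lemma 1, and maintain an interval that is initially $[\frac14,\frac12]$. At each query, replace the interval by a half whose interior does not contain $z_k$. The final interval defines $e_k$. There are two kinds of query.

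*Queries to the left of the interval.* Here $z_k\le e_k<\frac12$. For $j\ge k$, the jets of $S_j$ and $\Psi(z_j)$ vanish. For $j>k$, so do the derivatives of $F$ and of every $\chi_i$ with respect to $z_j$. The jet of $c$ is therefore obtained by replacing $z_j$ by zero for $j>k$ and keeping only the summands of index below $k$ in the three sums over $k<T$. This uses only data already fixed.

*Queries to the right of the interval.* Here $z_k>\frac14$, so only the $k$th summands of $D$ and $c$ contribute. Both $S_k$ and $\chi_k$ have the jet of the constant 1. The function

$$\xi_k=\tau-r^2\big(F(z_1,\dots,z_k,0,\dots,0)-F(0)\big)-\sum_{j<k}a_jS_j$$

is already fixed. Submit its value to the scalar adversary, and answer with the jet of $p_k(\xi_k)$.

We check this answer against the final instance. At the query, $\xi=\xi_k-a_k$, so $|\xi|\ge d$ by Lemma 1 and (7). The jets of $\xi$ and $\xi_k-a_k$ differ only in the $z_{k+1}$-derivative, by $-r^2\Psi(z_k)\Phi'(0)$. The function $D$ has value zero there, and its derivative cancels exactly this difference. Thus $\tilde\xi$ has the jet of $\xi_k-a_k$, and $c$ has the jet of $p_k(\xi_k)$.

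At the end of the phase, complete the scalar game with dummy queries if necessary. All $J(T-1)$ queries have $z_T=0$, so Lemma 2 applies to them.

It remains to choose $J$. The numbers $\theta_j=\Lambda d_j$ satisfy $\theta_0\ge h4^{-J}$ and $\theta_{j+1}=\frac18\min\{\theta_j,\theta_j^2\}$. Condition (7) reads $\theta_J\ge r$. With $\lambda=\log(2+1/h)$, it holds in each of the following cases.

- If $32^J\le h$, then $\theta_j\ge8^{J-j}$ for $j\le J$, so $\theta_J\ge1$.
- Suppose $8^{J+1}\lambda\le\log(1/\epsilon)$. The recursion gives $\theta_J\ge(\min\{1,\theta_0\}/8)^{2^J}$. Hence
$$\log(1/\theta_J)\le2^J(2J+4)\lambda\le\tfrac12\log(1/\epsilon)\le\log(1/r).$$

If some $J\ge1$ qualifies, the largest one is $\Omega(\ell+\log(1+h))$, and the theorem follows.

Otherwise $\ell+\log(1+h)=O(1)$. In that case take $c=\tau-r^2(F(z)-F(0))$, and choose $U_k$ orthogonal to the earlier columns and the first $k$ queries. The $k$th answer depends only on $U_1,\dots,U_k$, and the first $T$ queries have $z_T=0$. They all have $\mathcal R\ge r/C$. ∎

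## 4 Lower bound for several constraints

A single constraint reveals on which side of $\mathcal X$ a query lies. With more constraints this information can be withheld.

Both instances in this section assume $h\ge1$. They have variables $(t,y)$, start at the origin, and use

$$T=\lfloor\sqrt\Lambda\,\Delta/r\rfloor,\qquad t_*=(T+1)/\sqrt\Lambda,\qquad f=-rt_*\operatorname{sat}(t/t_*).\tag{9}$$

By (6), $T\ge2$ and $r\le t_*\le2\Delta/r$. Thus $f$ has bounded first and second derivatives and gap at most $4\Delta$. For $t\le t_*$ we have $\partial_tf=-r$.

### 4.1 Square-root bound I: Two constraints

Consider a lattice path with $w_0=0$ and $w_{i+1}=w_i\pm1$ for $i<T$. A *probe* at $(i,j)$ reports whether $w_i=j$. If so, and if $i<T$, it also reports $w_{i+1}$.

**Lemma 3.** *For each deterministic strategy, there is a path whose last vertex is not among the first $\lfloor T/2\rfloor$ probes.*

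*Proof.* The adversary keeps a committed initial segment, whose last vertex we call the head. It maintains a continuation from the head to column $T$ that avoids all probed vertices. Probes in columns before the head are answered from the committed segment.

Any other probe is answered negatively if some such continuation avoids it. Otherwise every continuation passes through it. The adversary then picks one and commits it up to the successor of the probed vertex. If the probed vertex is in column $T$, the game ends.

Consider a vertex between the old head and the probed vertex, inclusive. Each of its two forward diagonal rays contains a probed vertex, since otherwise that ray would give a continuation avoiding the new probe. So when the game ends, every diagonal line meeting the path contains a probe.

A path with $k$ upward steps meets $k+1$ lines of slope $-1$ and $T-k+1$ lines of slope $1$. Hence more than $T/2$ probes were made. ∎

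**Theorem 2.** *Under (6), if $h\ge1$ and $m\ge2$, then $\mathcal T_m=\Omega(\sqrt\Lambda\,\Delta/\epsilon)$. For $m=2$, three variables suffice.*

*Proof.* Interpolate the path by $w(s)=\sum_{i<T}(w_{i+1}-w_i)S(s-i)$, so that $|w'|,|w''|\le C$. Put

$$a=\Lambda y_1-\sqrt\Lambda\,t,\qquad b=\Lambda y_2-w(\Lambda y_1),\qquad c=\frac1\Lambda\begin{pmatrix}1-B(b)+B(b)\tanh a\\ b\,B(b)\end{pmatrix}.$$

The Jacobian is $C\Lambda$-Lipschitz.

Suppose $\Lambda\|c\|<\frac18$. The first component forces $B(b)>\frac14$, and the second then forces $|b|<\frac12$. Near such a point $\Lambda c=(\tanh a,b)$, and in particular $|a|<1$. It follows that

$$\mathcal X=\big\{\big(t,\ t/\sqrt\Lambda,\ w(\sqrt\Lambda\,t)/\Lambda\big):t\in\mathbb R\big\}.$$

This graph has bounded second derivative, and $\sigma_{\min}(\nabla_yc)\ge1/C$ on it.

At a point with $\|c\|\le\epsilon/\Lambda$, the kernel of $\nabla c$ is spanned by $(1,\Lambda^{-1/2},w'\Lambda^{-1/2})$. Hence $\mathcal R\ge r/C$ unless $t>t_*$. In the latter case $\Lambda y_1>T$ and $|\Lambda y_2-w_T|<\frac12$.

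Each oracle call can be simulated by at most four probes. Let $i$ be $\lfloor\Lambda y_1\rfloor$ clipped to $[0,T]$, and probe all $(i,j)$ with $|j-\Lambda y_2|<2$. If none lies on the path, then $|b|\ge1$, and $c$ has the jet of the constant $(1/\Lambda,0)$. Otherwise the probes determine the jet of $w$ at $\Lambda y_1$.

A nearly feasible query with $t>t_*$ probes the last vertex. By Lemma 3, this takes more than $T/8$ calls. ∎

### 4.2 Square-root bound II: Global regularity

The Jacobian above vanishes away from a thin tube. To obtain global regularity we use a triangular chain of equations instead. The difficulty is that perturbations can accumulate along the chain and make its inverse Jacobian large. We damp them enough to prevent this, while keeping the curvature of the solution curve bounded.

For $g\ge0$, let

$$\beta(z,g)=\int_g^z\max\{|u|,g\}\,du.$$

This equals $(z^2-g^2)/2$ for $z\ge g$, $g(z-g)$ for $|z|\le g$, and $-(z^2+3g^2)/2$ for $z\le-g$. Its gradient is Lipschitz and its jet at the origin vanishes. Writing $z_+=\max\{z,0\}$, we have

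$$\beta_z=\max\{|z|,g\},\qquad|\beta_g|\le3g,\qquad z_+|\beta_g|\le g\beta_z.\tag{10}$$

Define

$$\hat\gamma(\nu)=10\nu_+\log(1+\nu_+),\qquad\gamma=\frac{\hat\gamma^2}{1+\hat\gamma},\qquad\Gamma(u)=\sqrt{u^2-\log(1+u^2)}.$$

For $\nu>1$ and $x>0$, write $M=\gamma(\nu)$ and set

$$g(\nu,x)=\rho(\nu)\sqrt\nu\;\Gamma\Big(\frac{M\operatorname{sat}(x/M)}{\sqrt\nu}\Big),\qquad\rho(\nu)=\frac{\hat\gamma(\nu-1)}{\sqrt\nu\,\Gamma(M/\sqrt\nu)}.$$

Set $g=0$ elsewhere. By construction, $g(\nu,\gamma(\nu))=\hat\gamma(\nu-1)$ for all $\nu$.

For $s\le2T+2$ and $z\in\mathbb R^T$, put $\nu_k=s-k+1$ and

$$g_1=\hat\gamma(s-1),\qquad g_k=g(\nu_k,z_{k-1})\ \ (k\ge2),\qquad b_k(s,z)=\beta(z_k,g_k).$$

**Lemma 4.** *The map $z\mapsto z+b(s,z)$ is a bijection with the following properties.*

*(i) Its zero is given by $z_k=\gamma(s-k)$.*

*(ii) $\|(I+D_zb)^{-1}\|\le C$ everywhere.*

*(iii) The derivative of $b$ is locally Lipschitz, and almost everywhere*
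$$\|D_z^2b\|\le C,\qquad\|\partial_sD_zb\|\le C\log T,\qquad\|\partial_s^2b\|+T^{-1}\|\partial_sb\|\le C\sqrt T\log^2T.$$

*Proof.* (i) The map is triangular. Each $z_k\mapsto z_k+\beta(z_k,g_k)$ is an increasing bijection with zero $g_k^2/(1+g_k)$. The formula follows by induction on $k$.

(ii) We first show that $\rho^2\le1-1/\nu$. Put $\lambda=\log(1+\nu)\ge\log2$ and $A=\hat\gamma(\nu)=10\nu\lambda$. Since $A-1\le M\le A$ and $1+A\le10(1+\nu)^2$,

$$A^2-\nu\,\Gamma(M/\sqrt\nu)^2\le2A+2\nu\log(1+A)\le\nu(24\lambda+5)\le A^2/\nu.$$

Together with $\hat\gamma(\nu-1)\le(1-1/\nu)A$, this proves the claim.

Next, $\Gamma\Gamma'=u^3/(1+u^2)$ and $\Gamma'\le Cu/\sqrt{1+u^2}$. Hence, for $\nu>1$ and $x\ge0$,

$$g\,g_x\le\Big(1-\frac1\nu\Big)\omega x,\qquad0\le g_x\le C\sqrt\omega,\qquad\text{where }\omega=\frac{x^2}{x^2+\nu}.\tag{11}$$

Now let $(I+D_zb)v=d$. Row $k$ reads

$$(1+\beta_z)v_k+\beta_g\,g_x\,v_{k-1}=d_k.$$

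Let $K$ be the number of indices $k\le T$ with $\nu_k>1$. The second term is absent unless $2\le k\le K$. For these $k$, let $\omega_k$ be the value of $\omega$ at $\nu=\nu_k$ and $x=(z_{k-1})_+$. Set $p_k=(z_k)_+|v_k|$. By (10) and (11), $p_1\le|d_1|$ and

$$p_k\le(1-1/\nu_k)\,\omega_k\,p_{k-1}+|d_k|\qquad(2\le k\le K).$$

For $1\le k<K$, let $V_k=p_k^2/(\nu_k-1)$, and note that $\nu_k>2$. Then $V_1\le d_1^2$. For $2\le k<K$, the Cauchy–Schwarz inequality gives

$$V_k\le\frac{(1-1/\nu_k)^2\omega_k^2\,p_{k-1}^2}{\nu_k-3/2}+2d_k^2\le\omega_kV_{k-1}+2d_k^2.$$

We sum these inequalities and use $(1-\omega_k)V_{k-1}=\omega_kv_{k-1}^2$ to obtain

$$\sum_{k=2}^K\omega_kv_{k-1}^2\le2\|d\|^2.$$

Finally, (10) and (11) give $|v_k|\le|d_k|+C\sqrt{\omega_k}\,|v_{k-1}|$ for $2\le k\le K$, and $|v_k|\le|d_k|$ otherwise. Thus $\|v\|\le C\|d\|$.

(iii) Call a positive function of positive variables *tame* if its logarithm has bounded first and second derivatives with respect to the logarithms of the variables. Products, powers and compositions preserve this property.

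The functions $\Gamma$ and $\operatorname{sat}$ are tame on $(0,\infty)$, and $\gamma$ is tame on $[1,\infty)$. Therefore $g(\nu,x)/\hat\gamma(\nu-1)$ is tame. It is at most $C\min\{1,x/M\}$, because $M\ge5\nu$. Since $|\hat\gamma^{(j)}(\nu-1)|\le CM\nu^{-j}$ for $j\le2$, we obtain

$$|\partial_x^i\partial_\nu^jg|\le C\min\{M,x\}\,x^{-i}\nu^{-j}\qquad(i+j\le2).$$

The function $g$ vanishes to second order at $x=0$ and at $\nu=1$, so its extension by zero has a locally Lipschitz derivative. Now apply the chain rule, using $|\beta_g|\le3g$ and $M/\nu\le C\log T$. For each $b_k$:

- the second derivatives in $z$ are $O(1)$;
- the mixed second derivatives are $O(\log T)$;
- both $\partial_s^2b_k$ and $T^{-1}\partial_sb_k$ are $O(\log^2T)$.

Each $b_k$ involves only $s$, $z_k$ and $z_{k-1}$, so (iii) follows. ∎

**Theorem 3.** *Under (6), if $h\ge\log^4(1/\epsilon)$ and $m\ge\sqrt\Lambda/\epsilon$, then $\mathcal T_m^{\rm gl}=\Omega(\sqrt\Lambda\,\Delta/\epsilon)$.*

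*Proof.* We have $m\ge2T$ and $T\le\Lambda/\sqrt h=\sqrt h/\epsilon^2$. Hence $\log T\le Ch^{1/4}$, and

$$T\log^2T\le C\Lambda.\tag{12}$$

For $U\in\mathbb R^{m\times T}$ with orthonormal columns, put

$$s=(T+1)\operatorname{sat}(t/t_*),\qquad z=\Lambda U^\top y,\qquad c(t,y)=y+\Lambda^{-1}Ub(s,z).$$

Then $|s'|\le\sqrt\Lambda$ and $|s''|\le C\Lambda/T$. Lemma 4 gives $\|(\nabla_yc)^{-1}\|\le C$ everywhere. Together with (12), it also shows that $\nabla c$ has Lipschitz constant at most

$$C\big(\Lambda+\sqrt\Lambda\log T+\sqrt T\log^2T\big)\le C\Lambda.$$

The feasible set is the graph of $y(t)=\Lambda^{-1}\sum_k\gamma(s-k)U_k$. For $\nu>0$ we have $|\gamma'(\nu)|\le C\log(2+\nu)$ and $|\gamma''(\nu)|\le C/(1+\nu)$. The latter bound is square summable. Consequently

$$\|y'\|\le C\sqrt{T/\Lambda}\,\log T\le C,\qquad\|y''\|\le C+CT^{-1/2}\log T\le C.$$

So, up to absolute factors, the instance is globally regular and belongs to $\mathcal P_m$.

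Choose $U_k$ orthogonal to the earlier columns and to the $y$-components of the first $k$ queries. At query $k$, we then have $z_j=0$ for $j\ge k$. The jet of $b_j$ vanishes for $j>k$, so the answer depends only on $U_1,\dots,U_k$. Thus the first $T$ queries have $z_T=0$.

Suppose one of them satisfies $\|c\|\le\epsilon/\Lambda$. The inverse of $c(t,\cdot)$ is $C$-Lipschitz, so $\|y-y(t)\|\le C\epsilon/\Lambda$. In particular $\gamma(s-T)\le C\epsilon<\gamma(1)$, which forces $t<t_*$.

Moreover, the Jacobian at the query maps $(1,y'(t))$ to a vector of norm at most $C\epsilon$. Its kernel therefore contains a vector $(1,e)$ with $\|e\|\le C$. Hence $\mathcal R\ge r/C$. ∎

## 5 Tightness of the lower bounds

For $0<\epsilon\le1$, set

$$\eta=\frac\epsilon{100},\qquad N=\lceil8\eta\sqrt\Lambda\rceil,\qquad a=\frac\eta N,\qquad\delta=\min\Big\{\eta^2,\frac a\Lambda\Big\}.$$

At the current iterate $x$, let $\mathcal N=\operatorname{Range}\nabla c(x)^\top$. A *correction* is the Newton step

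$$y\mapsto y-\big(\nabla c(y)|_{\mathcal N}\big)^{-1}c(y).$$

It costs one oracle call.

**Algorithm 1** (gradient projection with continuation). Start at $x=x_0$. While $\mathcal R(x)>\epsilon/2$, do the following.

1. Set $v=-P_x\nabla f(x)/\mathcal R(x)$.
2. If $m=1$ and $h\ge1$, bisect for a zero of $c$ on the segment $\{x+\eta v+e:e\in\mathcal N,\ \|e\|\le10\eta^2\}$, to accuracy $1/(8\Lambda)$. Otherwise put $y_0=x$, obtain $y_1$ by correcting $x+av$ once, and obtain $y_{j+1}$ by correcting $2y_j-y_{j-1}$ once, up to $y_N$.
3. Apply $j_*$ corrections to the result, where $j_*$ is the least nonnegative integer with $\min\{\frac18,h\}^{2^{j_*}}\le\Lambda\delta$. Take this point as the new $x$.

After the loop, apply corrections until $\|c\|\le\epsilon_c$.

**Theorem 4.** *Let $\Delta>0$, $0<\epsilon\le1$ and $0<\epsilon_c\le\epsilon/\Lambda$. On $\mathcal P_m$, the loop of Algorithm 1 runs at most $250\Delta/\epsilon^2$ times. Each pass costs $O(\ell+\log(1+h))$ calls if $m=1$, and $O(\ell+\sqrt h)$ calls otherwise. The output satisfies $\mathcal R\le\epsilon$ and $\|c\|\le\epsilon_c$. The final stage costs $O(1)$ calls if $\epsilon_c=\epsilon/\Lambda$, and $O(\log\log(4+\frac1{\Lambda\epsilon_c}))$ calls in general.*

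*Proof.* We maintain the invariant that $\|x-\bar x\|\le\delta$ for some $\bar x\in\mathcal X$, starting with $\bar x=x_0$.

*A feasible curve.* By (3) and (5), every $z\in\mathcal X$ within $4\eta$ of $\bar x$ has $\|P_z-P_x\|\le5\eta$. Hence

$$\|\nabla c(z)e\|\ge\|(I-P_z)e\|\ge0.95\|e\|\qquad(e\in\mathcal N).\tag{13}$$

On this part of $\mathcal X$, the projection $P_x$ is a local diffeomorphism into $\ker\nabla c(x)$, and its local inverses expand lengths by at most $1.01$. The broken line from $P_x\bar x$ through $P_xx$ to $P_xx+\eta v$ has length at most $2\eta$. It therefore lifts to a path in $\mathcal X$ starting at $\bar x$.

The second leg of the lift is a curve $z(t)\in x+tv+\mathcal N$, $0\le t\le\eta$. It has $\|z(0)-\bar x\|\le2\delta$, and we claim that

$$\|z(0)-x\|\le3\delta,\qquad\|z'(0)-v\|\le4a,\qquad\|z'(t)-z'(t')\|\le2|t-t'|.\tag{14}$$

The first bound is immediate. The second follows from $\|P_{z(0)}-P_x\|\le3a$, which holds by (5). For the third, the vector $e=z'(t)-z'(t')$ lies in $\mathcal N$ and satisfies

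$$(I-P_{z(t)})e=(P_{z(t)}-P_{z(t')})z'(t').$$

Now apply (3) and (13).

*Descent.* By (14), $\|z(\eta)-\bar x-\eta v\|\le8\eta^2$. Since $\langle\nabla f(x),v\rangle<-50\eta$, we get

$$f(z(\eta))\le f(\bar x)-40\eta^2.$$

The bound on the number of passes follows once we show that the new iterate is within $\delta$ of $z(\eta)$.

*Locating $z(\eta)$.* Suppose $y\in z(t)+\mathcal N$ has error $E=\|y-z(t)\|\le1/(4\Lambda)$. By (13), $\sigma_{\min}(\nabla c(y)|_{\mathcal N})\ge0.7$. Taylor's theorem then shows that, after one correction, both the error and $\|c\|$ are at most $\Lambda E^2$.

In the continuation branch, we claim that $\|y_j-z(ja)\|\le1/(32\Lambda)$ for all $j$. This holds for $j=0$ by (14). The first predictor has error at most $3\delta+5a^2\le1/(8\Lambda)$. Inductively, each later predictor has error at most

$$2a^2+\frac3{32\Lambda}\le\frac1{8\Lambda}.$$

In both cases one correction restores the claim. If $h<1$, then $N=1$ and the error is also at most $8\eta^2\le h/\Lambda$.

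In the bisection branch, (14) places $z(\eta)$ in the interior of the segment. By (13) and the first inequality in (3), it is the only zero there, and $c$ changes sign at it. Bisection takes $O(\log(1+h))$ calls.

Either branch ends with error at most $\min\{\frac18,h\}/\Lambda$, so step 3 restores the invariant. Since

$$\Lambda\delta\ge\min\big\{10^{-4}h,\ \eta/(1+\sqrt h)\big\},$$

we have $j_*=O(\ell+\log\log(4+h))$. Together with $N\le1+\sqrt h$, this gives the cost of a pass.

*Final stage.* The point $z(0)$ does not depend on $v$, so it is also defined when the loop ends. The corrections converge to it quadratically from error at most $3\delta\le3\eta/\Lambda$, which gives the stated counts. They all lie within $3\delta$ of $z(0)$. Applying (5) twice gives $\mathcal R\le\epsilon/2+6\Lambda\delta+6\delta\le\epsilon$. ∎

**Corollary 1.** *Under (6), $\mathcal T_m$ is given by (2) for all $\Lambda\ge1$ and $m\ge1$, with absolute constants. The same formula gives $\mathcal T_m^{\rm gl}$ in each of the following cases:*

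- *$m=1$;*
- *$h\le\ell^2$;*
- *$h\ge\log^4(1/\epsilon)$ and $m\ge\sqrt\Lambda/\epsilon$.*

*Proof.* Theorem 4 gives the upper bounds. Theorem 1 matches them when $m=1$ or $\sqrt h=O(\ell)$. In the remaining cases, Theorems 2 and 3 supply the term $\sqrt\Lambda\,\Delta/\epsilon=\sqrt h\,\Delta/\epsilon^2$. ∎

## 6 Conclusion

From a feasible start, the linear dependence on $L_c/\sigma$ found in [10] is a cost of curvature. At fixed curvature, poor conditioning costs at most a $\log\log$ factor until $\Lambda$ reaches $\epsilon^{-2}$. Beyond that point its cost is logarithmic for one constraint and a square root for several, and no deterministic method does better.

Our lower bounds do not cover randomized methods, and they establish the linear dependence on $\Delta$ only for $\Delta\le1$. Under global regularity with $m\ge2$, we have not determined the exact order when $\ell^2<h<\log^4(1/\epsilon)$, or when $h$ is large and $m$ is small.
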